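\documentclass[final]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\done}{{\bf d}_1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Finite-size thresholds for performance bounds\\ in the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance bound of Herty and Zanella for mean-field model predictive control (MPC) is derived from a controllability estimate that is assumed, with the same constants, for every number $M$ of agents. We determine how far this assumption can be weakened for scalar agents in discrete time with a common additive control and a second-moment cost. The dynamics has Lipschitz constant $a>1$ in the agent's state and $b\ge0$ in the $1$-Wasserstein distance. We show that the controllability constant $\gamma_M$ of one finite system bounds the mean-field constant $\gamma_\infty$: the supremum of $1/\gamma_M-1/\gamma_\infty$ over all such systems is $(2+o(1))\ln(a+b)/\ln M$. For a fixed system, either the mean-field performance bound holds for large horizons, or $\liminf\gamma_M/\ln M\ge1/\ln\max\{a^2,a+b\}$. Examples with binary interactions show that this constant is optimal.
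\end{abstract}

\section{Introduction}

Large systems of interacting agents are commonly described by the distribution of their states, and control problems are then posed for this distribution. The passage from finitely many agents to the mean-field limit has been studied for optimal controls \cite{FS,FLOS} and for cheaper feedback strategies \cite{AHP}.

One such strategy is model predictive control (MPC), which minimizes the cost over the next $N$ steps and applies the first control value. Its loss against the infinite horizon optimum is estimated in \cite{G,GPSW} under a controllability assumption. Herty and Zanella \cite{HZ} carried this estimate to the mean-field limit for agents that share one control. Their Lemma~1 obtains mean-field controllability by assuming that the $M$-agent system is exponentially controllable for \emph{all} $M$, with overshoot $C$ and decay rate $\sigma$ \emph{independent} of $M$. Estimates uniform in $M$ also underlie the mean-field turnpike results of \cite{GHS,HZh}. The opposite transfer, from a mean-field feedback to finitely many noisy agents, is treated locally in \cite{KMP}.

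The purpose of this paper is to find out how much of the assumption in \cite{HZ} is needed. We consider scalar agents whose one-step map has Lipschitz constants $a>1$ in the state and $b\ge0$ in the distribution. The running cost is the second moment plus a quadratic control cost. Let $\gamma_M$ be the worst ratio of optimal cost to initial second moment for $M$ agents, and let $\gamma_\infty$ be the same ratio for all distributions. The estimate of \cite{HZ} holds for some horizon exactly when $\gamma_\infty<\infty$. We prove the following.
\begin{itemize}
\item \emph{One finite system can certify the bound.} Uniformly over the class,
\[
\frac1{\gamma_\infty}\ge\frac1{\gamma_M}-\frac{(2+o(1))\ln(a+b)}{\ln M},
\]
and the constant $2\ln(a+b)$ is optimal (Theorems \ref{th:one} and \ref{th:half}).
\item \emph{Slow growth is impossible.} If $\gamma_\infty=\infty$, then
\[
\liminf_{M\to\infty}\frac{\gamma_M}{\ln M}\ge\frac1{\ln\max\{a^2,a+b\}}.
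\]
This constant is optimal already for binary interactions (Theorems \ref{th:gap} and \ref{th:party}, Example \ref{ex}).
\item \emph{The overshoot may grow like a power of $M$.} For fixed $\sigma$ it suffices that $C=O(M^t)$ with $t<\ln(1/\sigma)/\ln\max\{a^2/\sigma,(a+b)^2\}$. This exponent is optimal when $(a+b)^2\le a^2/\sigma$ (Theorem \ref{th:power}, Example \ref{ex}).
\end{itemize}

The closest control-theoretic result we know of says that cost controllability survives a model error that is small relative to the state and control \cite[Corollary 1]{MWPNG}. It does not apply here. Approximating $(1-p)\delta_0+p\delta_1$ by $M$ agents has a relative mean-square error that tends to one as $p\to0$, however large $M$ is. The form of our first two statements is borrowed from finite-size criteria for spectral gaps of spin chains \cite{Kn,GM}. Cut-offs in the population size are also known for finite automata under a common control \cite{BDGGG}.

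Section \ref{sec:not} fixes the notation and gives a first example. In Section \ref{sec:est} we prove the criteria, and in Section \ref{sec:sharp} we construct the interacting systems that show their sharpness. Appendix \ref{app} contains two sampling estimates.

\section{Notation and motivating example}\label{sec:not}

Let $\X,U\subset\R$ be compact intervals containing $0$. We write $\P(\X)$ for the probability measures on $\X$ and $\done$ for the $1$-Wasserstein distance. The set of measures $\frac1M\sum_{i=1}^M\delta_{x_i}$ is denoted by $\P_M$, and $\P_\infty=\P(\X)$. Fix $a>1$ and $b\ge0$, and put $L=a+b$. Let $F:\X\times\P(\X)\to\R$ satisfy $F(x,f)+U\subset\X$, $F(0,\delta_0)=0$ and
\begin{equation}\label{lip}
|F(x,f)-F(y,g)|\le a|x-y|+b\,\done(f,g).
\end{equation}
Controls $u_n\in U$ act on a distribution $f_0=f$ by
\begin{equation}\label{dyn}
f_{n+1}=\big(F(\cdot,f_n)+u_n\big)_\#f_n .
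\end{equation}
Each $\P_M$ is invariant, and on it \eqref{dyn} is the agent system $x_{i,n+1}=F(x_{i,n},f_n)+u_n$. The interaction is \emph{binary} if $F(x,f)=\int k(x,y)\,df(y)$ for some kernel $k$. For $\nu>0$ we set
\[
\|f\|^2=\int x^2\,df,\qquad \ell(f,u)=\|f\|^2+\nu u^2,
\]
and for $N\in\mathbb N\cup\{\infty\}$
\[
J^u_N(f)=\sum_{n=0}^{N-1}\ell(f_n,u_n),\qquad V_N(f)=\min_uJ_N^u(f).
\]
The minima exist by compactness and lower semicontinuity. An \emph{MPC feedback} $\mu$ with horizon $N$ assigns to each $f$ the first entry of some minimizer of $J_N^u(f)$. Its closed-loop cost is $J_\infty^\mu(f)$.

We denote by $\D(a,b)$ the class of all such systems $(\X,U,F,\nu)$. Unless stated otherwise, $K$ denotes constants that depend only on $a$ and $b$ and may change from line to line.

\begin{definition}
For $M\in\mathbb N\cup\{\infty\}$ let
\[
\gamma_M=\sup\big\{V_\infty(f)/\|f\|^2:\ f\in\P_M,\ f\ne\delta_0\big\}\in[1,\infty].
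\]
Given $C\ge1$ and $\sigma\in(0,1)$, the system is \emph{$(C,\sigma)$-controllable on $\P_M$} if every $f\in\P_M$ has a control with $\ell(f_n,u_n)\le C\sigma^n\|f\|^2$ for all $n$.
\end{definition}

The second property is the one assumed in \cite[Lemma 1]{HZ}. It implies $\gamma_M\le C/(1-\sigma)$. Conversely, if $\gamma_M<\gamma$, then $V_\infty$ contracts by the factor $1-1/\gamma$ along optimal trajectories, which gives $(\gamma,1-1/\gamma)$-controllability. Clearly $\gamma_M\le\gamma_\infty$.

Our setting differs from that of \cite{HZ} in two respects. First, we use one map $F$ for all $M$ and the exact push-forward \eqref{dyn}, rather than its expansion in the time step. Second, among the costs admitted there we fix the second moment, whereas their example uses the squared mean. For the squared mean and $b>0$ no finite test exists. Indeed, let $F(x,f)$ be a small multiple of $\done(f,\P_1\cup\dots\cup\P_M)$ on $\X=[-1,1]$. Up to $M$ agents reach $0$ in one free step. The uniform distribution, however, has zero state cost and positive optimal cost.

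The following example shows that some condition on the growth of $\gamma_M$ is needed even without interaction.

\begin{example}\label{ex}
Let $\X=[-1,2]$, $U=[-1,1]$, $\nu=1$ and
\[
F(x,f)=\min\{1,(1-a(1-x))_+\}.
\]
This system lies in $\D(a,b)$ for every $b\ge0$, and $\gamma_\infty=\infty$. To see this, suppose that $(1-p)\delta_0+p\delta_1$ can be controlled at cost $\gamma p$ for every $p$. Then $|u_n|\le\sqrt{\gamma p}$. Since $1$ is a fixed point, the mass $p$ stays above $1/2$ for a time that tends to infinity as $p\to0$, a contradiction.

Now let $f\in\P_M$. If no agent exceeds $1-1/a$, the zero control leads to $\delta_0$ in one step. Otherwise $\|f\|^2\ge1/(KM)$. Given $n\ge1$, apply $u_0=-a^{-n}$ and no control afterwards. Since $0\le F(x,f)\le x_+$, we get
\[
\ell(f_k,u_k)\le(1+KMa^{-2n})\|f\|^2\ \ (k=0,1),\qquad
\ell(f_k,u_k)\le\|f\|^2\ \ (k\ge2).
\]
At time $k\ge2$ all agents lie in $[0,(1-a^{k-1-n})_+]$, so $f_{n+1}=\delta_0$. The least $n$ with $a^{2n}\ge M$ yields
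\begin{equation}\label{ex1}
\gamma_M\le\frac{\ln M}{\ln a^2}+K .
\end{equation}
The least $n$ with $(a^2/\sigma)^n\ge M$ yields $(C_M,\sigma)$-controllability on $\P_M$ with
\begin{equation}\label{ex2}
C_M=K\sigma^{-n-1}=O\big(M^{\ln(1/\sigma)/\ln(a^2/\sigma)}\big).
\end{equation}
\end{example}

\section{Optimality estimates in the mean-field limit from finitely many agents}\label{sec:est}

We first recall why $\gamma_\infty$ is the relevant quantity. The next proposition is known. Its constant is that of \cite{GPSW} for a horizon-independent controllability bound, and the short proof uses the value iteration estimate of \cite{LR}.

\begin{proposition}\label{prop}
Let $\gamma_\infty\le\gamma<\infty$, $\rho=1-1/\gamma$ and $N>1+\gamma\ln\gamma$. Then $\alpha_N=(1-\gamma\rho^{N-1})/(1-\rho^{N-1})$ is positive, and every MPC feedback with horizon $N$ satisfies, for all $f\in\P(\X)$,
\begin{equation}\label{perf}
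\alpha_NV_\infty(f)\le\alpha_NJ_\infty^\mu(f)\le V_N(f)
\end{equation}
and $\|f_n\|^2\le\gamma(1-\alpha_N/\gamma)^n\|f\|^2$. Conversely, if \eqref{perf} holds on $\P(\X)$ for some finite $N$ and some $\alpha_N>0$, then $\gamma_\infty<\infty$.
\end{proposition}

\begin{proof}
We have $V_k\ge(1-\rho^k)V_\infty$. This is clear for $k=1$, and Bellman's principle gives the induction step $V_{k+1}(f)\ge\rho^k\|f\|^2+(1-\rho^k)V_\infty(f)$. With $\ell_0=\ell(f,\mu(f))$ we have $V_{N-1}(f_1)=V_N(f)-\ell_0\le(\gamma-1)\ell_0$. Hence
\[
V_N(f_1)\le\frac{V_{N-1}(f_1)}{1-\rho^{N-1}}\le V_N(f)-\alpha_N\ell_0\le\Big(1-\frac{\alpha_N}\gamma\Big)V_N(f).
\]
Summation and iteration give the two estimates. For the converse, the zero control shows that $V_N(f)\le NL^{2N}\|f\|^2$.
\end{proof}

To compare populations we follow a test agent. Put $\Phi_0^{f,u}(x)=x$ and $\Phi^{f,u}_{n+1}(x)=F(\Phi_n^{f,u}(x),f_n)+u_n$, so that $f_n=(\Phi_n^{f,u})_\#f$. The iterates $\phi^n$ of $\phi=F(\cdot,\delta_0)$ describe its free motion.

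\begin{lemma}\label{lem:basic}
For all $f,g\in\P(\X)$, $x\in\X$ and all controls $u,v$,
\begin{align}
\big|\,\|f_{n+1}\|-|u_n|\,\big|&\le L\|f_n\|,\label{b1}\\
\done(f_n,g_n)+|\Phi_n^{f,u}(x)-\Phi_n^{g,v}(x)|&\le KL^n\big(\done(f,g)+|u-v|_\infty\big),\label{b2}\\
|\Phi_n^{f,u}(x)-\phi^n(x)|&\le Ka^n\max_{k\le n}\|f_k\|,\label{b3}
\end{align}
where $f_n$ is driven by $u$ and $g_n$ by $v$.
\end{lemma}

\begin{proof}
The bound $|F(x,f)|\le a|x|+b\|f\|$ gives \eqref{b1}. Let $D_0=\done(f,g)$ and $D_{n+1}=LD_n+|u-v|_\infty$. By \eqref{lip} and induction, each term on the left of \eqref{b2} is at most $D_n$. Finally, $|F(y,f_k)+u_k-\phi(y)|\le K(\|f_k\|+\|f_{k+1}\|)$ by \eqref{b1}. Since $\phi$ is $a$-Lipschitz and $a>1$, this gives \eqref{b3}.
\end{proof}

The error made by representing $f$ with $M$ agents is measured by
\begin{equation}\label{q}
q_M(f)=\inf_{t\ge0}\Big\{\frac tM+\int(|x|-t)_+\,df\Big\}\le\frac{\|f\|}{\sqrt M}.
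\end{equation}
The inequality follows from $(|x|-t)_+\le x^2/(4t)$. Replacing $t$ by $At+w$ shows that
\begin{equation}\label{qmap}
q_M(\Phi_\#f)\le Aq_M(f)+w/M\qquad\text{if }|\Phi(x)|\le A|x|+w .
\end{equation}
For a set $I$ of times we write $J_I^u(f)=\sum_{n\in I}\ell(f_n,u_n)$.

The next lemma is the main step. Agents far from the bulk cannot be sampled accurately, but they move almost freely. We therefore subtract the cost of the free motion, and estimate only the remainder uniformly in the control.

\begin{lemma}\label{lem:main}
Let $T\ge2$, $I\subset\{0,\dots,T-1\}$, $\gamma>0$, $B\ge1$, $\eps\in(0,1]$ and
\begin{equation}\label{Mbig}
M\ge K\eps^{-7}\,T(T+\ln B)\,Ba^{2T}
\end{equation}
with $K$ large enough. Suppose that every $g\in\P_M$ has a control with
\begin{equation}\label{hyp}
J_I^u(g)\le\gamma\|g\|^2,\qquad\max_{n\le T}\|g_n\|^2\le B\gamma\|g\|^2 .
\end{equation}
Then $\sum_{n\in I}\phi^n(x)^2\le(1+\eps)\gamma x^2$ on $\X$. Moreover, every $f\in\P(\X)$ has a control $u\in U^T$ with
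\begin{equation}\label{concl}
J_I^u(f)\le(1+\eps)\gamma\|f\|^2+K\eps^{-4}L^{2T}q_M(f)^2
\end{equation}
and $|u|_\infty\le\Lambda\|f\|$, where $\Lambda$ does not depend on $f$.
\end{lemma}

\begin{proof}
After rescaling $\eps$, it suffices to treat $\eps\le1/2$ and to prove \eqref{concl} with $1+K\eps$ in place of $1+\eps$. Define the vectors $\Psi^{f,u}=(\Phi_n^{f,u})_{n\in I}$ and $\Psi=(\phi^n)_{n\in I}$, and put $\pi(u)=\nu\sum_{n\in I}u_n^2$. With the Euclidean norm,
\[
J_I^u(f)=\int|\Psi^{f,u}|^2df+\pi(u).
\]

\emph{Step 1: the free motion.} Apply \eqref{hyp} to $g=(1-\frac1M)\delta_0+\frac1M\delta_x$. It gives $|\Psi^{g,u}(x)|\le\sqrt\gamma|x|$, and \eqref{b3} gives $|\Psi^{g,u}(x)-\Psi(x)|\le Ka^T\sqrt{B\gamma/M}\,|x|$. By \eqref{Mbig},
\[
\Delta(x):=(1+\eps)\gamma x^2-|\Psi(x)|^2\ge0 .
\]
This is the first assertion.

\emph{Step 2: choice of $M$ agents.} The case $f=\delta_0$ is trivial, so let $f\ne\delta_0$. Put $q=q_M(f)$ and
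\[
S^2=\eps^{-1}\gamma\|f\|^2+\eps^{-6}L^{2T}q^2 .
\]
With a constant $K_1=K_1(a,b)$ to be fixed in Step 3, let
\[
\mathcal C=\big\{v\in U^T:\ |v|_\infty\le K_1\sqrt B\,S,\ \ \sup_x|\Psi^{f,v}(x)-\Psi(x)|\le K_1\sqrt B\,a^TS\big\}.
\]
Choose a net $\mathcal N\subset\mathcal C$ of mesh $\eps^2L^{-T}S$ in the maximum norm, with at most $(K\sqrt BL^T/\eps^2)^T$ points. For $v\in\mathcal N$ put
\[
k_v=|\Psi^{f,v}|^2-|\Psi|^2,\qquad s_v=S^2+\int|\Psi^{f,v}|^2df .
\]
Let $g\in\P_M$ be the random sample of $f$ from Appendix \ref{app}, and let
\[
Z=\max_{v\in\mathcal N}\frac1{s_v}\Big|\int k_v\,d(g-f)\Big|,
\]
with $Z=0$ if $\mathcal N$ is empty. By the definition of $\mathcal C$ we have $k_v^2\le2K_1^2Ba^{2T}S^2(k_v+2|\Psi|^2)$. Since $\int k_v\,dg\le(1+Z)s_v$ and $s_v\ge S^2$, it follows that
\[
\int(k_v/s_v)^2dg\le2K_1^2Ba^{2T}\Big(1+Z+\frac2{S^2}\int|\Psi|^2dg\Big).
\]
Step 1 gives $\E\int|\Psi|^2dg\le S^2$. Also $\ln(2|\mathcal N|)\le KT(T+\ln B)/\eps$. Thus \eqref{A2} and \eqref{Mbig} imply $\E Z\le\frac{\eps^3}{16}\sqrt{3+\E Z}$, and hence $\E Z\le\eps^3/8$.

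Consider the four inequalities
\begin{equation}\label{good}
\int\!\Delta\,dg\le(1+\eps)\!\int\!\Delta\,df,\quad
\|g\|^2\le\frac{8\|f\|^2}\eps,\quad
\done(f,g)\le\frac{16q}\eps,\quad Z\le\eps^2 .
\end{equation}
By Markov's inequality the first has probability at least $\eps/(1+\eps)\ge\eps/2$. Each of the others fails with probability at most $\eps/8$, the third by \eqref{A1}. We can therefore fix a sample $g$ that satisfies all four.

\emph{Step 3: transfer of the control.} Let $u\in U^T$ satisfy \eqref{hyp} for this $g$. By \eqref{good}, $\sqrt\gamma\|g\|\le3S$ and $L^T\done(f,g)\le16\eps^2S$. Lemma \ref{lem:basic} then gives
\[
|u|_\infty\le K\sqrt BS,\qquad|\Psi^{g,u}-\Psi|\le K\sqrt Ba^TS,\qquad|\Psi^{f,u}-\Psi^{g,u}|\le K\eps^2S,
\]
with $K$ independent of $K_1$. So $u\in\mathcal C$ for a suitable $K_1$.

Let $v\in\mathcal N$ be nearest to $u$. By \eqref{b2}, $\Psi^{f,v}$ differs from both $\Psi^{f,u}$ and $\Psi^{g,u}$ by at most $K\eps^2S$ at every point. As $J_I^u(g)\le\gamma\|g\|^2\le9S^2$, we obtain
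\[
\int k_v\,dg+\pi(u)\le\gamma\|g\|^2-\int|\Psi|^2dg+K\eps^2S^2\le\int\Delta\,dg+K\eps^2S^2 .
\]
Put $A=\int|\Psi^{f,v}|^2df$. The first and last inequalities in \eqref{good} give
\begin{align*}
A+\pi(u)&\le\int|\Psi|^2df+(1+\eps)\int\Delta\,df+K\eps^2S^2+\eps^2A\\
&\le(1+\eps)^2\gamma\|f\|^2+K\eps^2S^2+\eps^2A .
\end{align*}
In particular $A\le KS^2$. Therefore
\[
J_I^u(f)\le A+\pi(u)+K\eps^2S^2\le(1+\eps)^2\gamma\|f\|^2+K\eps^2S^2,
\]
which is the required bound by the definition of $S$. The bound on $|u|_\infty$ follows from $q\le\|f\|$.
\end{proof}

We pass to the infinite horizon by restarting whenever the state has contracted, as in Datko's theorem \cite{Da}.

\begin{theorem}\label{th:one}
There is $K=K(a,b)$ such that, for every system in $\D(a,b)$ and all integers $n\ge1$ and $M\ge Kn^9L^{2n}$,
\[
\frac1{\gamma_\infty}\ge\frac1{\gamma_M}-\frac1n .
\]
If $\gamma_M<n$ for one such pair, then the estimates of Proposition \ref{prop} hold with $\gamma=n\gamma_M/(n-\gamma_M)$, in the mean-field limit and for every number of agents.
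\end{theorem}

\begin{proof}
We may assume $\gamma_M<n$. Optimal controls satisfy \eqref{hyp} with $T=n+1$, $I=\{0,\dots,n\}$, $\gamma=\gamma_M$ and $B=1$. Lemma \ref{lem:main} with $\eps=1/(2n)$ and \eqref{q} give
\[
V_{n+1}(f)\le\gamma'\|f\|^2\quad\text{on }\P(\X),\qquad\gamma'=\frac{n+1}n\gamma_M .
\]
Along a minimizer there is a time $k\in\{1,\dots,n\}$ with $\|f_k\|^2\le\vartheta\|f\|^2$, where $\vartheta=(\gamma'-1)/n<1$. Restarting at $f_k$ and repeating, we find $\gamma_\infty\le\gamma'/(1-\vartheta)$. Finally, $(1-\vartheta)/\gamma'=1/\gamma_M-1/n$.
\end{proof}

In terms of the constants of \cite{HZ}, the number of agents to be tested is polynomial in the overshoot.

\begin{theorem}\label{th:power}
Let $\sigma\in(0,1)$ and $\tau=\ln(1/\sigma)/\ln\max\{a^2/\sigma,L^2\}$. There is $K=K(a,b,\sigma)$ with the following property. If a system in $\D(a,b)$ is $(C,\sigma)$-controllable on $\P_M$ for one $M\ge K(1+\ln C)^2C^{1/\tau}$, then $\gamma_\infty<\infty$.
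\end{theorem}

\begin{proof}
Let $T$ be the least integer with $C\sigma^{T-1}\le1/8$. Then $T\le K(1+\ln C)$ and $Ca^{2T}+L^{2T}\le KC^{1/\tau}$. So Lemma \ref{lem:main} applies with $I=\{T-1\}$, $\gamma=1/8$, $B=8C$ and $\eps=1$. For each $f$ it gives a control with
\[
\|f_{T-1}\|^2\le\big(\tfrac14+KL^{2T}/M\big)\|f\|^2\le\tfrac12\|f\|^2 .
\]
By \eqref{b1} and $|u|_\infty\le\Lambda\|f\|$, the cost of these steps is at most a fixed multiple of $\|f\|^2$. Restarting at time $T-1$ proves the claim.
\end{proof}

If $L^2\le a^2/\sigma$, then \eqref{ex2} shows that $\tau$ cannot be increased.

For a fixed system, the factor $L^{2n}$ of Theorem \ref{th:one} is not the true obstacle to $\gamma_\infty<\infty$. The bound \eqref{q} is nearly attained only by distributions with long tails, and a stable free motion removes these tails over time.

\begin{theorem}\label{th:gap}
Let $\kappa=\max\{a^2,a+b\}$. For every system in $\D(a,b)$, either $\gamma_\infty<\infty$, or
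\[
\gamma_M>\frac{\ln M-10\ln\ln M}{\ln\kappa}\qquad\text{for all sufficiently large }M .
\]
\end{theorem}

\begin{proof}
Denote the right-hand side by $t_M$, and suppose that $\gamma_M\le t_M$ for infinitely many $M$. We consider only these $M$ and put $T=\lceil t_M\rceil+3$, so that $\kappa^T\le KM/(\ln M)^{10}$. For large $M$, Lemma \ref{lem:main} applies with $I=\{0,\dots,T-1\}$, $\gamma=T-3$, $B=1$ and $\eps=1/T$. It gives
\begin{equation}\label{two}
\sum_{n<T}\phi^n(x)^2\le(T-2)x^2,\qquad V_T(f)\le(T-2)\|f\|^2+Q\,q_M(f)^2,
\end{equation}
where $Q=KT^4L^{2T}$. Since $L\le\kappa$, we have $QT/M^2\to0$.

We first use \eqref{two} for one fixed $M$. For each $x$ there is $1\le n<T$ with $\phi^n(x)^2\le\frac{T-2}{T-1}x^2$. Iterating, and using $|\phi(x)|\le a|x|$, we find an integer $p$ with $|\phi^p(x)|\le|x|/2$ on $\X$. Apply \eqref{b3} on consecutive blocks of length $p$. With $\lambda=2^{-1/p}$ and a constant $A$ that depends only on the system, we obtain for all $f$ and $u$
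\[
|\Phi_n^{f,u}(x)|\le A\lambda^n|x|+A\sum_{k\le n}\lambda^{n-k}\|f_k\| .
\]
By \eqref{qmap} and Young's convolution inequality there is $A'$ such that, for all $M$, $m$, $f$ and $u$,
\begin{equation}\label{tail}
\sum_{n\le m}q_M(f_n)^2\le A'\Big(\|f\|^2+\frac1{M^2}\sum_{n\le m}\|f_n\|^2\Big).
\end{equation}

Now take a second, larger $M$ with $QA'/M^2\le1/(2T)$. Given $f$, put $n_0=0$. From time $n_j$ follow a minimizer for $V_T(f_{n_j})$ up to a time $n_{j+1}\in\{n_j+1,\dots,n_j+T-1\}$ with $\|f_{n_{j+1}}\|^2\le V_T(f_{n_j})/(T-1)$. The sum $W=\sum_{j\le m}V_T(f_{n_j})$ bounds the cost incurred before time $n_{m+1}$. By \eqref{two} and \eqref{tail},
\[
W\le(T+QA')\|f\|^2+\Big(\frac{T-2}{T-1}+\frac1{2T}\Big)W .
\]
Hence $W\le2T(T+QA')\|f\|^2$ for every $m$, and $\gamma_\infty<\infty$.
\end{proof}

\section{Sharpness results}\label{sec:sharp}

If $\kappa=a^2$, then \eqref{ex1} shows that Theorem \ref{th:gap} is sharp. For the other case we construct a model of two parties, each of which is sustained by the size of the other. At one irrational ratio of sizes no control can dissolve them. A finite population always misses this ratio, and the control can amplify the defect at a rate close to $a+b$.

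\begin{theorem}\label{th:party}
Let $a>1$, $b>0$ and $\eps>0$. There are a system in $\D(a,b)$, with binary interaction and $F$ nondecreasing in $x$, and a constant $K=K(a,b,\eps)$ such that:
\begin{itemize}
\item[(i)] $\gamma_\infty=\infty$;
\item[(ii)] $\gamma_M\le K\ln M$ for all $M\ge2$, and $\gamma_M\le(1+\eps)\ln M/\ln L$ for all $M$ in a set of density one;
\item[(iii)] if $2\le N\le\ln M/\ln L-K$, there is $f\in\P_M$ with $J^\mu_\infty(f)=\infty$ for every MPC feedback with horizon $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\theta>0$ be a quadratic irrational, small in terms of $a$, $b$ and $\eps$. In this proof $K$ may depend on $\theta$. Put $\theta_-=\theta$, $\theta_+=1-\theta$ and
\[
c=\theta^2,\quad h=\theta^4,\quad a_1=\frac a{1+c},\quad c_1=\frac b{a_1}-c,\quad w=\frac c{c_1}.
\]
Take $\X=[-2,2]$, $U=[-h,h]$ and $\nu=2/h$. The functions
\[
\psi_\pm(x)=\min\{1,(1-a_1(1-h\mp x))_+\}
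\]
equal $1$ for $\pm x\ge1-h$. They vanish for $\pm x\le r$, where $r=1-h-1/a_1>h$. Define
\begin{gather*}
D(f)=\int\min\{1-\psi_+-\psi_-,w\}\,df,\\
E_\pm(f)=c\Big(\theta_\mp-\int\psi_\mp\,df\Big)+c_1D(f),\\
F(x,f)=\psi_+(x)\big(1-E_+(f)\big)-\psi_-(x)\big(1-E_-(f)\big).
\end{gather*}
The interaction is binary and $-c\le E_\pm\le2c$. So $F$ is nondecreasing in $x$ and $|F|\le1+c$. Its Lipschitz constants are at most $a_1(1+c)=a$ and $a_1(c+c_1)=b$.

(i) If $f(\{\psi_\pm=1\})=\theta_\pm$, then $E_\pm(f)=0$. The next state is $\theta_-\delta_{-1+u}+\theta_+\delta_{1+u}$, which has the same property for every $u\in U$. Hence $V_\infty(f)=\infty$.

(ii) Let $f\in\P_M$, and let $p_\pm=f(\{\psi_\pm>0\})$ be the sizes of the parties. Since $r>h$, they do not increase in time under any control. At all times
\begin{equation}\label{E}
E_\pm\ge c(\theta_\mp-p_\mp)+c_1D .
\end{equation}

\emph{Step 1: states that need no control.} Suppose that $p_\mp\le\theta_\mp-\theta/2$ for one choice of sign, and use $u=0$. Then $E_\pm\ge c\theta/2>h$. Since $\psi_\pm(x)\le|x|/(1-h)$, the agents of the party $\pm$ approach $0$ geometrically, and $p_\pm=0$ after $K$ steps. The same argument now removes the other party. So $\delta_0$ is reached in $K$ steps, at cost at most $K\|f\|^2$ by \eqref{b1}.

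The same conclusion holds if $\|f\|^2\le(1-\theta)^3$. Indeed, a mass of at least $\theta$ then lies in $\{|x|\le1-\theta\}$. On this set
\[
|F(x,\cdot)|\le\big(|x|-(a_1-1)\theta+a_1h+c\big)_+\le(|x|-c)_+ .
\]
After $K$ free steps we have $p_++p_-\le1-\theta$, and the previous case applies.

\emph{Step 2: creating a defect.} Let $\|f\|^2>(1-\theta)^3$. Every step after the first costs at most $(1+c+h)^2+2h\le(1-\theta)^{-4}\|f\|^2$. By Step 1, it remains to count the steps needed to remove one party.

Put $s_\pm=1-\max\psi_\pm$, where the maximum is over the current positions. Then $s_\pm=1$ means $p_\pm=0$, and
\begin{equation}\label{Dlow}
D\ge(1-p_\mp)\min\{s_\pm,w\}.
\end{equation}
After one step with control $\mp h$, all agents satisfy $\pm x\le(1-s_\pm)(1-E_\pm)-h$. The new value of $s_\pm$ is therefore at least
\begin{equation}\label{s}
\min\big\{1,\ a_1\big(s_\pm+(1-s_\pm)E_\pm\big)\big\}.
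\end{equation}
Let $m$ be the initial value of $|p_--\theta|$. Then $m\ge\eta_M:=\operatorname{dist}(\theta,\frac1M\mathbb Z)$.

If initially $p_-=\theta-m$, then $E_+\ge cm$, and one step with control $-h$ gives $s_+\ge cm$.

If initially $p_-=\theta+m$, then $p_+\le\theta_+-m$ and $E_-\ge cm$ at all times. After $n\ge1$ steps with control $h$ we have $s_-\ge\min\{1,a_1^ncm\}$. For $m\ge c\theta/2$ this removes a party in $K$ steps. For $m<c\theta/2$ we have $2m/(c_1\theta)<w$, and $s_-\ge2m/(c_1\theta)$ after $K$ steps. Then \eqref{E} and \eqref{Dlow} give $E_+\ge2m-cm\ge m$. One step with control $-h$ now gives $s_+\ge m$.

\emph{Step 3: amplifying the defect.} Unless a party has already been removed, we have reached a state with
\[
s_+\ge c\,\eta_M,\qquad p_-\le2\theta,\qquad p_--\theta\le s_+ .
\]
We keep the control $-h$. By \eqref{E} and \eqref{Dlow}, $E_+\ge c_1(1-2\theta)\min\{s_+,w\}-cs_+$. By \eqref{s}, until it reaches $1$, the number $s_+$ grows in each step at least by the factor $a_1(1-c)>1$. In particular the three inequalities persist. While $s_+\le w$, the factor is at least
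\[
L_\theta=a_1(1-c)+a_1c_1(1-w)(1-2\theta),
\]
which tends to $L$ as $\theta\to0$. Altogether,
\[
\gamma_M\le(1-\theta)^{-4}\,\frac{\ln(1/\eta_M)}{\ln L_\theta}+K .
\]
Liouville's inequality gives $\eta_M\ge1/(KM^2)$ for all $M$. Equidistribution of $M\theta$ modulo one gives $\eta_M\ge1/(M\ln M)$ on a set of density one. This proves (ii).

(iii) Fix $p\in\frac1M\mathbb Z\cap[0,1]$ with $|p-\theta|\le1/M$. Let $\mathcal R\subset\P_M$ consist of the measures $f=p\delta_{x_-}+(1-p)\delta_{x_+}$ with $\pm x_\pm\ge1-h$. On $\mathcal R$ we have $|E_\pm|\le c/M$. For $g=\theta_-\delta_{x_-}+\theta_+\delta_{x_+}$, the proof of (i) gives
\[
J_N^u(g)=\|g\|^2+\sum_{n=0}^{N-2}\big(1+2(1-2\theta)u_n+(1+\nu)u_n^2\big)+\nu u_{N-1}^2 .
\]
Thus $J_N^u(g)\ge V_N(g)+(u_0-u^*)^2$, where $u^*=-(1-2\theta)/(1+\nu)$ and $|u^*|\le h/2$. By \eqref{b2}, $|J_N^u(f)-J_N^u(g)|\le KL^N/M$ for every $u$. Hence $(\mu(f)-u^*)^2\le KL^N/M$. In the stated range of $N$ this gives $|\mu(f)|+c/M\le h$. The closed loop therefore never leaves $\mathcal R$, where $\ell\ge(1-h)^2$.
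\end{proof}

In this model every finite population has finite optimal cost, yet no fixed horizon gives finite closed-loop cost for all of them. Together with Example \ref{ex} and Theorem \ref{th:gap}, it shows that for all $a>1$ and $b\ge0$
\[
\inf\Big\{\liminf_{M\to\infty}\frac{\gamma_M}{\ln M}:\ \text{systems in $\D(a,b)$ with }\gamma_\infty=\infty\Big\}=\frac1{\ln\max\{a^2,a+b\}} .
\]

Theorem \ref{th:one} has the larger base $(a+b)^2$, and this cannot be improved either. The reason is a distant minority that weighs half as much as one agent.

\begin{theorem}\label{th:half}
For all $a>1$ and $b\ge0$, as $M\to\infty$,
\[
\sup_{\D(a,b)}\Big(\frac1{\gamma_M}-\frac1{\gamma_\infty}\Big)=\frac{(2+o(1))\ln(a+b)}{\ln M}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{th:one} with the largest admissible $n$. For $b=0$ the lower bound is \eqref{ex1}. Let $b>0$ and let $M$ be large. Let $n$ be the least positive integer with $L^n\ge n\sqrt M$, so that $n\sim\ln M/(2\ln L)$. It suffices to construct a system with $\gamma_M\le n+K$ and $\gamma_\infty\ge\frac14n\ln n$.

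Put $\eta=L^{-n}$, $h=b\eta/(2L)$, $\rho=1-1/n$ and $R=\sqrt M$. Take $\X=[-h,R]$, $U=[-h,h]$ and $\nu=1$. Let $\beta(p)=(\min\{p,1/M-p\})_+$. With a constant $H=H(a,b)\ge2$ chosen below, define
\begin{gather*}
e(f)=\Big(\eta+\int\min\{|y-1|,1\}\,df(y)-\int_2^R\beta\big(f((t,R])\big)\,dt\Big)_+,\\
F(x,f)=\big(1-a(1-h-x)_++\rho(x-H)_+-b\,e(f)\big)_+ .
\end{gather*}
The distance $\done$ is the $L^1$ distance of distribution functions. The two integrals in $e$ are $1$-Lipschitz with respect to the parts of this distance on $[0,2]$ and on $[2,R]$, respectively. So $e$ is $1$-Lipschitz. Also $F(0,\delta_0)=0$ and $0\le F\le R-h$, so the system lies in $\D(a,b)$.

\emph{Finitely many agents.} Let $f\in\P_M$ and $u=0$. The term with $\beta$ vanishes, so $e\ge\eta$. An agent at $x>H$ moves into $[0,\rho x]$. An agent in $[-h,H]$ moves into $[0,(1-be)_+]$, and negative agents move to $0$. An agent at $1-d\in[0,1]$ moves to $1-d'$ with
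\begin{equation}\label{d}
d'\ge\min\{1,\ ad+b(e-\eta/2)\}.
\end{equation}
Hence $|x|$ never increases, and every agent in $[-h,H]$ reaches $0$ within $K_2n$ steps, where $K_2$ does not depend on $H$. Choose $H=2+\sqrt{3K_2}$. An agent starting at $x>H$ then satisfies
\[
\sum_kx_k^2\le\frac{x^2}{1-\rho^2}+K_2n\le nx^2 .
\]
Let $p$ be the mass of these agents. For $k\ge1$ let $1-d_k$ be the largest position of the others, if there are any. Then $e(f_0)\ge\eta+p$ and $e(f_k)\ge\eta+(1-p)d_k$. By \eqref{d},
\[
d_1\ge\min\{1,b(\eta+p)\},\qquad d_{k+1}\ge\min\{1,(L-bp)d_k\},
\]
and $L-bp\ge a$. If $p\le1/n$, then $(L-bp)^n\ge L^n/4$, and $d_k=1$ after $n+K$ steps. If $p>1/n$, then $K\ln n$ steps suffice. Thus $\gamma_M\le n+K$.

\emph{The mean-field system.} Let $f=(1-p)\delta_1+p\delta_R$ with $p=1/(2M)$, so that $\|f\|^2\le3/2$. Apply any control. Suppose that the large atom lies in $[1-h,1+h]$ and the small one at $y\ge3+4R/n$. Then $p(y-3)\ge2\eta\ge\eta+h$, so $e=0$. The large atom stays in $[1-h,1+h]$, and the small one moves to a point not below $\rho y-H$.

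By induction, $y_k\ge\rho^kR-nH$ as long as this bound is at least $3+4R/n$. For large $M$ this is the case for all $k\le\frac12n\ln n$, because then $\rho^k\ge n^{-2/3}$. Therefore $V_\infty(f)\ge\frac12(1-p)(1-h)^2n\ln n$, and $\gamma_\infty\ge\frac14n\ln n$.
\end{proof}

\section{Conclusion}

For scalar Lipschitz dynamics with a common control and the second-moment cost, the performance bound of \cite{HZ} does not require a hypothesis on every number of agents. One sufficiently large system can certify it, with a worst-case loss of $(2+o(1))\ln(a+b)/\ln M$ in the reciprocal controllability constant. For a fixed system the bound can fail only if $\gamma_M$ grows at least like $\ln M/\ln\max\{a^2,a+b\}$. Neither constant can be improved.

Two questions remain open. We do not know the best exponent in Theorem \ref{th:power} when $(a+b)^2>a^2/\sigma$. Also, the interaction used in Theorem \ref{th:half} is not binary, and we have not determined the corresponding constant for binary interactions with $b>0$.

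\appendix
\section{}\label{app}

We record two standard facts on stratified sampling. Let $\xi$ be the quantile function of $f\in\P(\X)$. Let $s_1,\dots,s_M$ be independent, with $s_j$ uniform on $I_j=(\frac{j-1}M,\frac jM)$, and put $g=\frac1M\sum_j\delta_{\xi(s_j)}$. Then $\E\int k\,dg=\int k\,df$ for every continuous $k$.

\begin{lemma}
For every finite nonempty family $\mathcal K$ of continuous functions on $\X$,
\begin{align}
\E\,\done(f,g)&\le2q_M(f),\label{A1}\\
\E\max_{k\in\mathcal K}\Big|\int k\,d(g-f)\Big|&\le\Big(\frac{8\ln(2|\mathcal K|)}M\ \E\max_{k\in\mathcal K}\int k^2dg\Big)^{1/2}.\label{A2}
\end{align}
\end{lemma}

\begin{proof}
We have $\done(f,g)\le\sum_j\int_{I_j}|\xi(s)-\xi(s_j)|\,ds$. Split $\xi$ into its truncation to $[-t,t]$ and a remainder. The truncation is monotone and contributes at most $2t/M$. The remainder contributes at most $2\int(|x|-t)_+df$ in expectation. This proves \eqref{A1}.

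By symmetrization, the left side of \eqref{A2} is at most $2\,\E\max_k|\frac1M\sum_j\epsilon_jk(\xi(s_j))|$, with independent random signs $\epsilon_j$. Given the sample, each of these sums is sub-Gaussian with variance factor $v=\frac1M\max_k\int k^2dg$. The expected maximum of $m$ such variables is at most $\sqrt{2v\ln m}$; see \cite[Section 2.5]{BLM}. Taking $m=2|\mathcal K|$ and applying Jensen's inequality gives \eqref{A2}.
\end{proof}

\end{document}
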